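\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bes}{\mathsf{I}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{Worst-Case Localization Error on Gaussian Grid Maps\\
Is Doubly Exponential in the Inverse Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Lanier, Xing and Jacobs analyze GPS-denied navigation through a margin $D$, the expected evidence that one frame gives against a false position. Their bounds on the time to localize are polynomial in $1/D$. We study what a small margin guarantees when actuation noise is included. Our model is a periodic planar grid with discrete Gaussian noise of fixed scale and a perfectly fresh map. We construct maps of side at least $\exp(\exp(c/D))$ on which every pair of cells has margin between $D$ and $1.01D$. Yet from a uniform start, a flight of any length under any policy lowers the entropy of the position by only $O(D)$ nats. The maps can have either Gaussian descriptors or bounded log-likelihood ratios. For comparison, the localization length predicted for orthogonal descriptors is a single exponential. Conversely, on every map of equal-norm descriptors in Gaussian noise, with signal-to-noise ratio at most one and margin at least $D$, the Bayes filter is accurate to $\exp(\exp(C/D^2))$ at most times of a long flight. This holds for every policy and every map size. For these maps the worst case therefore has exactly two exponentials. The inner power of $1/D$ lies between one and two.
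\end{abstract}

\section{Introduction}

A vehicle without GPS can localize by matching camera frames to a reference map. Gao et al.~\cite{gao} summarize the quality of the map by the \emph{margin}, the expected log-likelihood ratio of the true position against a displaced one. When the margin is at least $D$, their Theorem~1 concludes that the filter tracks the vehicle after about $1/D^2$ steps, up to a logarithm. Their Proposition~1 gives a lower bound for all policies, of order at most $1/D$.

Both arguments compare a false hypothesis with one that follows the true path. Under actuation noise, however, the prior probability of the true path decays exponentially, and the belief in a cell is a sum over all paths that end there. Frames add evidence while the noise blurs it. The margin measures only the first of these effects. Suppose the descriptors oscillate quickly in space. Then each frame separates every pair of cells, but a few noisy steps erase most of what it showed.

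We ask how much of a guarantee is left. We work on an $n\times n$ torus with discrete Gaussian actuation noise of fixed scale. The map is fresh and $D$ is small. Our contributions are:
\begin{itemize}
\item \textbf{A map on which no policy ever localizes.} Thm.~\ref{thm:lower} gives a map with $n\ge\exp(\exp(c/D))$ whose margin is uniform to within one percent. From a uniform start, the entropy of the position stays within $O(D)$ of its maximum for all time. One version of the map satisfies both assumptions of~\cite{gao}. In this model, therefore, those assumptions and a uniform margin do not imply tracking after any number of steps. We do not dispute the martingale inequality of~\cite{gao}; what fails is the passage from it to tracking.
\item \textbf{A guarantee on every Gaussian map.} Thm.~\ref{thm:upper} concerns equal-norm descriptors in Gaussian noise with signal-to-noise ratio at most one. For these, margin $D$ alone gives accuracy $\exp(\exp(C/D^2))$ at most times, under every policy. Passive goal-pointing is included. So the construction cannot be pushed to a third exponential.
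\item \textbf{A consequence for navigation.} On the maps of Thm.~\ref{thm:lower}, a unit-speed vehicle gets within $\sqrt n$ of a given goal in $2n$ steps with probability only $O(\sqrt D)$ (Cor.~\ref{cor}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Tracking a Random Walk.}
With one independent sensor per cell, that is, with orthogonal descriptors, our problem is the planted directed polymer of Kim and Lamacraft~\cite{kl}. A related detection problem was studied in~\cite{maze}. The closest work is by McCulloch and Nahum~\cite{mn}. From renormalization arguments and simulations they find that Bayes-optimal planar tracking always succeeds, at a length of order $\exp(c/D)$ in our notation. The same single exponential appears in rigorous results on the planar polymer~\cite{lacoin,bl}. We take the worst case over maps, and we know of no earlier lower bound beyond one exponential. Our descriptors have pairwise cosines at most $0.003$ in absolute value, so near-orthogonality is not enough for the polymer prediction to apply. The use of a quadratic statistic and of the divergence of $\sum 1/\ell$ in our upper bound was suggested by Lacoin's argument~\cite{lacoin}.

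\smallskip\noindent\textbf{Comparison Inequalities.}
We replace weak observations by rare strong ones, following the channel comparison method of Polyanskiy and Wu~\cite{pw}. Lemma~\ref{lem:ginibre} is the inequality of Ginibre~\cite{ginibre} and of Messager, Miracle-Sol\'e and Pfister~\cite{mmp}, written for a lattice Gaussian. Its change of variables on a lattice also appears in~\cite{rs}. We include the short proof.

\smallskip\noindent\textbf{Quasi-Periodic Operators.}
Our descriptors are random Fourier features~\cite{rr}, and they lead to an operator with a quasi-periodic potential. Kozlov~\cite{kozlov} constructed extended ground states for small potentials with a fixed set of frequencies. We need the number of frequencies to be exponential in the inverse size of the potential. For this we borrow fractional powers from Aizenman and Molchanov~\cite{am}, and shrinking analytic norms from KAM theory.

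\section{Problem Statement}

Let $\Omega=\Z_n^2$, with the $\ell^\infty$ distance. The vehicle moves by
\[
p_{t+1}=p_t+a_t+\xi_{t+1},
\]
where the $\xi_t\in\Z^2$ are independent with $\Pr(\xi_t=x)\propto e^{-|x|_2^2/2\sigma^2}$. The scale $\sigma>0$ is arbitrary and fixed. Constants $c,C>0$ depend only on $\sigma$ and may change from line to line.

At time $t$ the vehicle receives a frame $z_t\sim O(\cdot\mid p_t)$, independent of everything else given $p_t$. A \emph{policy} chooses $a_t\in\Z^2$ from the history $\cH_t=(z_0,a_0,\dots,z_t)$. By conditioning on its random seed, we may assume it is deterministic. The map $O$ is known and agrees with the world. The margin of~\cite{gao} is then
\[
D(p,\Delta)=\KL\big(O(\cdot\mid p)\,\|\,O(\cdot\mid p+\Delta)\big).
\]
The map has \emph{margin at least $D$} if $D(p,\Delta)\ge D$ for all $p$ and all $\Delta\ne0$ in $\Omega$.

A \emph{Gaussian map} has $z_t=f(p_t)+N(0,\mathrm{Id})$ in some finite dimension, with $|f(p)|_2^2=\gamma\le1$ for all $p$. Its likelihood is proportional to $e^{\langle z,f(p)\rangle}$, a Boltzmann weight of descriptor similarity as in~\cite{gao}. Its margin is $\frac12|f(p)-f(p+\Delta)|_2^2$.

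Put $A_t=a_0+\dots+a_{t-1}$ and $W_t=p_t-A_t$. Then $W$ is an uncontrolled random walk. Since $A_t$ is known, estimating $p_t$ is the same as estimating $W_t$. We write $P$ for the transition operator of $W$. It is symmetric, and it is positive definite by Poisson summation. For a frequency $q$, let $\|q\|$ be its $\ell^\infty$ distance to $\Z^2$. The eigenvalue of $P$ on $e^{2\pi iq\cdot x}$ is at most $1-c\|q\|^2$.

\section{Method}
\label{sec:method}

\noindent\textbf{Frequencies.}
Fix a small constant $c_*$, to be chosen in Lemma~\ref{lem:freq}. Given a small $\gamma>0$, put
\[
\varepsilon=\gamma/c_*,\qquad s=1-2\varepsilon,\qquad m=\lceil e^{1/\varepsilon}\rceil,\qquad N=\lfloor\sqrt m\rfloor,\qquad n=2^N .
\]
Thus $n\ge\exp(\exp(c/\gamma))$. Draw $\tilde k_1,\dots,\tilde k_m$ independently and uniformly from $[0,1)^2$. Let $k_l$ be $\tilde k_l$ with each coordinate truncated to $N$ binary digits. Discard $k_l$ if
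\begin{equation}\label{eq:discard}
\|hk_l\|\le 10^{-3}/h\quad\text{for some integer }1\le h\le N .
\end{equation}
Let $m'$ be the number of retained frequencies.

\smallskip\noindent\textbf{The Gaussian map.}
Set $f(p)=\sqrt{\gamma/m'}\,(\cos2\pi k_l\cdot p,\ \sin2\pi k_l\cdot p)_l$, where $l$ runs over the retained frequencies.

\smallskip\noindent\textbf{The bounded map.}
A \emph{look of strength} $J\ge0$ at an angle $\theta$ returns $J$ and an angle $\phi$. The density of $\phi$ with respect to the uniform law is
\[
\frac{e^{J\cos(\theta-\phi)}}{\Bes_0(J)}=\sum_{h\in\Z}\frac{\Bes_h(J)}{\Bes_0(J)}e^{ih(\theta-\phi)},
\]
where $\Bes_h=\Bes_{-h}\ge0$ are the modified Bessel functions. In each frame, every retained frequency fires independently with probability $\gamma/m'$. If exactly one frequency $k_l$ fires, the frame consists of $l$ and a look of strength $1$ at $2\pi k_l\cdot p$. Otherwise the frame is blank. All log-likelihood ratios are at most $2$, and frames are conditionally independent. Hence Assumptions 1 and 2 of~\cite{gao} hold, with $B=2$.

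\section{Theoretical Analysis}

Sec.~\ref{sec:reduce} bounds the information in a whole flight by the oscillation of one positive eigenfunction. Sec.~\ref{sec:flat} shows that this eigenfunction is nearly constant. Sec.~\ref{sec:lower} deduces the lower bound, and Sec.~\ref{sec:upper} proves the converse.

\subsection{From Information to a Ground State}
\label{sec:reduce}

\begin{lemma}[Rare strong looks dominate]\label{lem:sparse}
For $0<a\le1$ there is a random strength $J$ with two properties. First, $\E e^{J\cosh12}-1\le C_0a$ for an absolute constant $C_0$. Second, for any jointly distributed $(U,\theta)$, a look at $\theta$ of independent strength $J$ has at least as much mutual information with $U$ as $\sqrt a(\cos\theta,\sin\theta)+N(0,\mathrm{Id})$ has.
\end{lemma}
\begin{proof}
The length $\varrho$ of the Gaussian observation is independent of $(U,\theta)$. Given $\varrho$, its direction is a look of strength $\kappa=\varrho\sqrt a$.

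Take two laws of $\theta$ whose Fourier coefficients differ by $d_h$. For $\kappa\le1$, the two output densities lie in $[e^{-2},e^2]$. Their squared $L^2$ distance is $\sum_{h\ne0}(\Bes_h(\kappa)/\Bes_0(\kappa))^2|d_h|^2$, and their divergence $\KL_\kappa$ is between $1/(2e^2)$ and $e^2$ times this sum. The power series of $\Bes_h$ gives $\Bes_h(\kappa)\le\kappa\Bes_h(1)$ for $h\neq0$. Also $\Bes_0(\kappa)\ge1\ge\Bes_0(1)/e$. Hence $\KL_\kappa\le2e^6\kappa^2\,\KL_1$.

If $2e^6\kappa^2>1$, let $J=\kappa$. Otherwise let $J=1$ with probability $2e^6\kappa^2$, and $J=0$ with the remaining probability. Mutual information is an average of divergences of the above kind, so the second property holds. For the first, with $A=\cosh 12$,
\[
\E e^{AJ}-1\le2e^6\,\E[\kappa^2e^{A\max(1,\kappa)}]\le 2e^6a\,\E[\varrho^2e^{A\max(1,\varrho)}]\le C_0a.\qedhere
\]
\end{proof}

\begin{lemma}[Aligned phases are extremal]\label{lem:ginibre}
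Let $Q$ be a positive definite quadratic form and let $\ell_0,\ell_1,\dots,\ell_k$ be real linear forms on $\mathbb R^d$. Let $\langle\cdot\rangle_{J,\phi}$ be the average over $x\in\Z^d$ with weights $\exp\big(-Q(x)+\sum_{i\ge1}J_i\cos(\ell_i(x)-\phi_i)\big)$. If $J_i\ge J_i'\ge0$ for all $i$, then for all phases
\[
\langle\cos(\ell_0-\phi_0)\rangle_{J',\phi}\le\langle\cos\ell_0\rangle_{J,0}.
\]
\end{lemma}
\begin{proof}
Multiply the right side minus the left side by both normalizing constants. The result is a sum over pairs $(x,x')$, with $x$ for the system $(J,0)$ and $x'$ for $(J',\phi)$. Put $u=x'+x$ and $u'=x'-x$. These range over the pairs with $u\equiv u'\pmod2$, and $Q(x)+Q(x')=\frac12(Q(u)+Q(u'))$. With $\alpha_i=\frac12(\ell_i(u)-\phi_i)$ and $\alpha_i'=\frac12(\ell_i(u')-\phi_i)$,
\begin{align*}
\cos\ell_0(x)-\cos(\ell_0(x')-\phi_0)&=2\sin\alpha_0\sin\alpha_0',\\
J_i\cos\ell_i(x)+J_i'\cos(\ell_i(x')-\phi_i)&=(J_i+J_i')\cos\alpha_i\cos\alpha_i'+(J_i-J_i')\sin\alpha_i\sin\alpha_i'.
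\end{align*}
Expanding the exponential writes the summand as an absolutely summable nonnegative combination of products $F(u)F(u')$ with $F$ real. On each parity class, such a product sums to a square.
\end{proof}

For a positive function $w$ on $\Omega$, its \emph{ground state} $\psi$ is the positive solution of $P(w\psi)=\lambda\psi$ with mean $1$. It exists and is unique by the Perron--Frobenius theorem.

\begin{lemma}[A flat ground state limits information]\label{lem:anneal}
Let $W_0$ be uniform. For each $t'\le T$ and each retained $l$, take an independent look at $2\pi k_l\cdot W_{t'}$. Let the strengths be independent copies of $J$, where $\E e^J<\infty$. Put
\begin{equation}\label{eq:w}
w(x)=\prod_l\frac{\E e^{J\cos2\pi k_l\cdot x}}{\E\Bes_0(J)} .
\end{equation}
If $\|w-1\|_\infty$ and $\|\psi-1\|_\infty$ are at most $\zeta\le\frac14$, then $I(W_t;\text{all looks})\le C\zeta$ for every $t\le T$.
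\end{lemma}
\begin{proof}
Write $\mathbf J$ for the array of strengths. The posterior of the path is its prior tilted by $\exp\sum_{t',l}J_{t'l}\cos(2\pi k_l\cdot W_{t'}-\phi_{t'l})$. Lemma~\ref{lem:ginibre} applies to this posterior. Indeed, use the variables $(W_0,\xi_1,\dots,\xi_T)$, give $W_0$ a centered discrete Gaussian law on $\Z^2$, and let its width tend to infinity.

Now $\mathbf 1\{W_t=x\}$ is the average of $\cos2\pi q\cdot(W_t-x)$ over $q\in n^{-1}\Z^2/\Z^2$. So every atom of the posterior of $W_t$ is at most $\rho(\mathbf J)=\langle\mathbf 1\{W_t=0\}\rangle_{\mathbf J,0}$, and $\rho$ is increasing in each strength. The normalizing constant $Z(\mathbf J)$ of $\langle\cdot\rangle_{\mathbf J,0}$ is also increasing. Its logarithmic derivatives are averages of cosines, and these are nonnegative by Lemma~\ref{lem:ginibre} with $\phi_0=\pi$.

Increasing functions of independent variables are nonnegatively correlated~\cite{harris}. With $g_t=(Pw)^t1$, this gives
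\[
\E\rho(\mathbf J)\le\frac{\E[Z\rho]}{\E Z}=\frac{w(0)g_t(0)g_{T-t}(0)}{\sum_xw(x)g_t(x)g_{T-t}(x)}.
\]
Since $\psi/(1+\zeta)\le1\le\psi/(1-\zeta)$, we have $\lambda^t\psi/(1+\zeta)\le g_t\le\lambda^t\psi/(1-\zeta)$. Therefore $n^2\E\rho\le\big(\frac{1+\zeta}{1-\zeta}\big)^5$. The mutual information is at most $\E\log(n^2\rho)\le\log(n^2\E\rho)$.
\end{proof}

\subsection{The Ground State Is Flat}
\label{sec:flat}

For an integer vector $v$ indexed by the frequencies, write $Kv=\sum_lv_lk_l$ modulo $\Z^2$, and $|v|=\sum_l|v_l|$. The dangerous vectors are those with $\|Kv\|$ small, because the noise erases low frequencies slowly. We measure their effect one dyadic scale at a time. Given a function $u_0\ge0$ on integer vectors, define
\begin{equation}\label{eq:rec}
u_{j+1}(v)=4^s\,\mathbf 1\{v\ne0,\ \|Kv\|\le2^{-j}\}\sum_{r\ge1}u_j^{*r}(v),\qquad U=\sum_{j=0}^N\|u_j\|_1 .
\end{equation}
Here $u^{*r}$ is the $r$-fold convolution.

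\begin{lemma}[Elimination by scales]\label{lem:schur}
There is $c_1=c_1(\sigma)\in(0,1]$ with the following property. Let $w(x)=1+\sum_{v\ne0}\hat w(v)e^{2\pi iKv\cdot x}$ be real, let $0<s\le1$, and let $u_0(v)\ge(|\hat w(v)|/c_1)^s$ for $v\ne0$. If $U\le\frac1{10}$, then $\|w-1\|_\infty\le U$ and $\|\psi-1\|_\infty\le U/(1-U)$.
\end{lemma}
\begin{proof}
Put $\nu_j=u_j^{1/s}$, so $\nu_j\le u_j$ for $j\le N$. The bound on $w$ follows from $|\hat w|\le\nu_0$. In Steps 1--3 we assume that $\|\psi-1\|_\infty\le\frac14$. Step 4 removes this assumption.

\emph{Step 1: a gap at each scale.} Let $\cL=\lambda P^{-1}-w$, so that $\cL\psi=0$. For a function $F$, put $G=F/\psi$. Expanding $\|\lambda^{1/2}P^{-1/2}F-\lambda^{-1/2}P^{1/2}wF\|_2^2\ge0$ gives
\begin{align*}
\langle F,\cL F\rangle&\ge\langle F,wF\rangle-\lambda^{-1}\langle wF,PwF\rangle\\
&=\frac1{2\lambda}\sum_{x,y}P(x,y)\,(w\psi)(x)\,(w\psi)(y)\,|G(x)-G(y)|^2\ \ge\ c\,\langle G,(1-P)G\rangle .
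\end{align*}
The last step uses $\lambda\le\max w\le1.1$ and $w\psi\ge\frac12$. Suppose $F$ has only frequencies with $\|q\|>2^{-j-1}$. Since $\|G-F\|_2\le\frac13\|F\|_2$, the projection of $G$ on these frequencies has norm at least $\frac23\|F\|_2$. Hence
\begin{equation}\label{eq:gap}
\langle F,\cL F\rangle\ge c_14^{-j}\|F\|_2^2
\end{equation}
for some $c_1=c_1(\sigma)\in(0,1]$. This defines $c_1$.

\emph{Step 2: Schur complements.} Write $\cL$ in the orthonormal Fourier basis. Let $\Gamma_j=\{q\in n^{-1}\Z^2/\Z^2:\|q\|\le2^{-j}\}$. Then $\Gamma_0$ contains every frequency and $\Gamma_{N+1}=\{0\}$. Let $\cL_j$ be the Schur complement of $\cL$ onto $\Gamma_j$, which exists by \eqref{eq:gap}. The entry $\cL_j(q,q)$ is the minimum of $\langle F,\cL F\rangle$ over all $F$ with coefficient $1$ at $q$ and $0$ on the rest of $\Gamma_j$. So by \eqref{eq:gap},
\begin{equation}\label{eq:diag}
\cL_j(q,q)\ge c_14^{-j}\qquad(q\in\Gamma_j\setminus\Gamma_{j+1}).
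\end{equation}
We claim that for $j\le N$,
\begin{equation}\label{eq:off}
|\cL_j(q,q')|\le c_14^{-j}\sum_{v:\,Kv=q-q'}\nu_j(v)\qquad(q\ne q'\text{ in }\Gamma_j).
\end{equation}
For $j=0$ this is the hypothesis. To pass from $\cL_j$ to $\cL_{j+1}$, invert the block on $\Gamma_j\setminus\Gamma_{j+1}$ by a Neumann series around its diagonal. The series converges by \eqref{eq:diag} and \eqref{eq:off}, since $\|\nu_j\|_1\le\frac1{10}$. It writes $\cL_{j+1}(q,q')$ as a signed sum over chains from $q$ to $q'$ with interior points in $\Gamma_j\setminus\Gamma_{j+1}$. A chain of $r\ge1$ steps contributes a product of $r$ off-diagonal entries divided by $r-1$ diagonal entries. Thus
\[
|\cL_{j+1}(q,q')|\le c_14^{-j-1}\sum_{v:\,Kv=q-q'}4\sum_{r\ge1}\nu_j^{*r}(v).
\]
For $q\ne q'$ in $\Gamma_{j+1}$, each $v$ in this sum is nonzero and has $\|Kv\|\le2^{-j}$. Subadditivity of $x\mapsto x^s$ then gives $4\sum_r\nu_j^{*r}(v)\le\nu_{j+1}(v)$. This proves \eqref{eq:off}.

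\emph{Step 3: the ground state.} Write $\psi=\sum_q\hat\psi(q)e^{2\pi iq\cdot x}$, so $\hat\psi(0)=1$. The restriction of $\hat\psi$ to $\Gamma_j$ is in the kernel of $\cL_j$. The rows indexed by $\Gamma_j\setminus\Gamma_{j+1}$, with \eqref{eq:diag} and \eqref{eq:off}, give
\[
\sum_{q\in\Gamma_j\setminus\Gamma_{j+1}}|\hat\psi(q)|\le\|u_j\|_1\|\hat\psi\|_1 .
\]
Summing over $j$ gives $\|\hat\psi\|_1-1\le U\|\hat\psi\|_1$. Hence $\|\psi-1\|_\infty\le U/(1-U)\le\frac19$.

\emph{Step 4: continuity.} For $b\in[0,1]$, the function $1+b(w-1)$ satisfies the hypothesis with the same $u_0$. Its ground state $\psi_b$ is continuous in $b$, and $\psi_0=1$. By Steps 1--3, $\|\psi_b-1\|_\infty$ never lies in $(\frac19,\frac14]$. So it stays at most $\frac19$, and Step 3 applies at $b=1$.
\end{proof}

At each scale, the indicator in \eqref{eq:rec} keeps about a quarter of the mass, and the prefactor is $4^s$. The net contraction per scale is $4^{-2\varepsilon}$. The price of taking $s<1$ is a factor $m^{1-s}$ in $\|u_0\|_1$. This factor stays bounded for $m$ as large as $e^{1/\varepsilon}$, which gives one exponential. The other arises because $m$ frequencies can separate $4^N$ cells.

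\begin{lemma}[Random frequencies work]\label{lem:freq}
For each $C_*\ge1$ there is $c_*>0$ such that, for all small enough $\gamma$, the frequencies of Sec.~\ref{sec:method} satisfy the following with positive probability. Constants may depend on $C_*$.
\begin{enumerate}
\item[(a)] $m'\ge m/2$, and $\big|\frac1{m'}\sum_{l\text{ retained}}\cos2\pi k_l\cdot\Delta\big|\le0.003$ for all $\Delta\ne0$ in $\Omega$.
\item[(b)] On vectors indexed by the retained frequencies, let $u_0(0)=0$ and
\[
u_0(v)=\Big(c_1^{-1}\prod_{l:\,v_l\ne0}\frac{C_*\gamma}{m}e^{-12|v_l|}\Big)^s\qquad(v\ne0).
\]
Then $U\le C\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We take $\gamma$ so small, given $c_*$, that $\varepsilon\le\frac14$, $\gamma^{-2\varepsilon}\le2$, $e^{-N}\le\gamma$ and $N^22^{-N}\le10^{-3}$. No constant below depends on $c_*$.

\emph{Step 1: the margin.} If \eqref{eq:discard} holds for $h$, then $\|h\tilde k_l\|\le2\cdot10^{-3}/h$. So $k_l$ is discarded with probability at most $\sum_h16\cdot10^{-6}/h^2<27\cdot10^{-6}$. By Markov's inequality, more than $m/1000$ frequencies are discarded with probability at most $0.027$.

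For $\Delta\neq0$, the variables $\cos2\pi k_l\cdot\Delta$ are independent with mean zero. By Hoeffding's inequality, their average over all $m$ indices is at most $10^{-3}$ in absolute value for every $\Delta\ne0$, except with probability $2\cdot4^Ne^{-10^{-6}m/2}=o(1)$. So (a) holds with probability at least $0.9$.

\emph{Step 2: an adapted majorant.} Define $u_0$ on all of $\Z^m$ by the same formula. Let $u'$ be its restriction to vectors with exactly one nonzero entry and $|v|\le N$. Let $b_0=u_0-u'$. We have $m^{1-s}\le2e^2$, so $m(C_*\gamma/m)^s\le C\gamma$. Since $12s\ge6$,
\begin{equation}\label{eq:init}
\sum_vu'(v)e^{5|v|}\le C\gamma,\qquad\sum_vb_0(v)e^{5|v|}\le C(\gamma^2+\gamma e^{-N})\le C\gamma^2 .
\end{equation}

Let $\cF_j$ be generated by the first $j$ binary digits of all the $\tilde k_l$. Define $K_j$ from these truncations, and $\tilde K$ from the $\tilde k_l$ themselves, in the same way as $K$. Put $V_j=\{v\ne0:\|K_jv\|\le3|v|2^{-j}\}$. For $0\le j\le N$ define
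\[
y_j(v)=4^{sj}u'(v)\mathbf 1\{2^j<2000|v|\}+\mathbf 1_{V_j}(v)\sum_{i=0}^j4^{s(j-i)}b_i(v),\qquad b_{j+1}=4^s\sum_{r\ge2}y_j^{*r}.
\]
Both $y_j$ and $b_{j+1}$ are $\cF_j$-measurable.

The functions $u_j$ in (b), extended by zero to $\Z^m$, satisfy $u_j\le y_j$. To see this, use induction and $u_{j+1}\le4^su_j+b_{j+1}$ to get $u_j\le4^{sj}u'+\sum_{i\le j}4^{s(j-i)}b_i$. It remains to insert the indicators. If $u_j(v)>0$, then $v\ne0$, $v$ uses only retained frequencies, and $\|Kv\|\le2^{1-j}$. Hence $v\in V_j$. If also $u'(v)>0$, then $\|Kv\|>10^{-3}/|v|$ by \eqref{eq:discard}, so $2^j<2000|v|$.

\emph{Step 3: the chance of a resonance.} Fix $v\ne0$ and $i\le j$, and let $L=|v|$. If $v\in V_j$, then $\|\tilde Kv\|\le4L2^{-j}$. Given $\cF_i$, the two coordinates of $\tilde Kv$ are independent. Each is a constant plus $2^{-i}\sum_lv_l\omega_l$, with $\omega_l$ independent and uniform on $[0,1]$.

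The density of $\sum_lv_l\omega_l$ is log-concave. By Ball's theorem~\cite{ball}, which says that hyperplane sections of the unit cube have volume at most $\sqrt2$, this density is at most $\sqrt2/|v|_2\le\sqrt{2/L}$. A unimodal density bounded by $M$ is bounded by $1+M$ after reduction modulo $1$. Therefore
\begin{equation}\label{eq:res}
\Pr(v\in V_j\mid\cF_i)\le(8L2^{-j})^2\big(1+2^i\sqrt{2/L}\big)^2\le256\cdot4^{i-j}Le^{4^{-i}L}.
\end{equation}

\emph{Step 4: summing over scales.} We absorb the factor $Le^{4^{-i}L}$ with shrinking weights. Put
\[
\alpha_j=\sum_{i\ge j}\varepsilon e^{-\varepsilon i},\qquad\beta_j=\alpha_j+\sum_{i\ge j}4^{-i}\le3,\qquad\|y\|_{(j)}=\sum_vy(v)e^{\beta_j|v|}.
\]
These norms are submultiplicative under convolution. Let
\[
Y_j=e^{\varepsilon j}\|y_j\|_{(j)},\qquad X_i=\sum_{j=i}^Ne^{\varepsilon j}4^{s(j-i)}\|\mathbf 1_{V_j}b_i\|_{(j)} .
\]
Since $e^{\varepsilon j}4^{sj}\le4^j$, the terms containing $u'$ contribute at most $C\sum_vu'(v)|v|^2e^{3|v|}$ to $\sum_jY_j$. By \eqref{eq:init}, there is thus a constant $C_2$ with
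\begin{equation}\label{eq:total}
Y_0+\dots+Y_i\le C_2\gamma+X_0+\dots+X_i\qquad(i\le N).
\end{equation}
Note that $4^{s-1}\le e^{-2\varepsilon}$. So \eqref{eq:init} and \eqref{eq:res} give $\E X_0\le C\gamma^2/\varepsilon$. In the same way,
\[
\E[X_{i+1}\mid\cF_i]\le256\,e^{2\varepsilon i}\sum_vb_{i+1}(v)\,e^{(\beta_i-\alpha_i)|v|}\sum_{j>i}e^{-\varepsilon j}|v|e^{\alpha_j|v|}.
\]
The inner sum is at most $e^{\alpha_i|v|}/\varepsilon$, because $\varepsilon e^{-\varepsilon j}Le^{\alpha_jL}\le e^{\alpha_{j-1}L}-e^{\alpha_jL}$. Hence
\[
\E[X_{i+1}\mid\cF_i]\le256\,\varepsilon^{-1}e^{2\varepsilon i}\|b_{i+1}\|_{(i)} .
\]

Let $G_i\in\cF_i$ be the event $Y_0+\dots+Y_i\le2C_2\gamma$. On $G_i$, for small $\gamma$, we have $\|y_i\|_{(i)}\le\frac12$. Then $\|b_{i+1}\|_{(i)}\le8\|y_i\|_{(i)}^2$, and so $\E[X_{i+1}\mid\cF_i]\le CY_i^2/\varepsilon$. Also $\sum_i\mathbf 1_{G_i}Y_i^2\le(2C_2\gamma)^2$. It follows that
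\[
\E\Big[X_0+\sum_{i<N}\mathbf 1_{G_i}X_{i+1}\Big]\le C\gamma^2/\varepsilon .
\]
If $G_N$ fails, apply \eqref{eq:total} at the first $i$ for which $G_i$ fails. It shows that the variable in brackets exceeds $C_2\gamma$. So $G_N$ fails with probability at most $C\gamma/\varepsilon=Cc_*$. Choose $c_*$ to make this at most $\frac12$. On $G_N$ we have $U\le\sum_jY_j\le2C_2\gamma$. Thus (a) and (b) hold together with probability at least $0.4$.
\end{proof}

\subsection{The Lower Bound}
\label{sec:lower}

\begin{theorem}[No policy ever localizes]\label{thm:lower}
For every sufficiently small $D>0$, there are $n\ge\exp(\exp(c/D))$ and a Gaussian map on $\Z_n^2$ with the following properties.
\begin{enumerate}
\item[(i)] $D\le D(p,\Delta)\le1.01D$ for all $p$ and all $\Delta\ne0$.
\item[(ii)] If $p_0$ is uniform, then for every policy and all $0\le t\le T<\infty$,
\[
H(p_t\mid\cH_T)\ge\log n^2-CD .
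\]
\end{enumerate}
The same statement holds with the Gaussian map replaced by a map whose log-likelihood ratios are bounded by $2$.
\end{theorem}
\begin{proof}
Take frequencies from Lemma~\ref{lem:freq} with $C_*=2\max(C_0,e^{\cosh12})$. Let $\chi(\Delta)$ be the average of cosines in part (a).

For the Gaussian map, take $\gamma=D/0.997$. The margin is $\gamma(1-\chi(\Delta))$, which gives (i).

For (ii), first remove the control. Rotate the $l$th coordinate plane of $z_t$ by the angle $-2\pi k_l\cdot A_t$. This rotation is determined by earlier frames. So the rotated frames are $f(W_t)$ plus independent standard Gaussian vectors, and they generate the same history. We may therefore assume that all actions are zero.

Next replace the planar components of the frames by looks, one at a time, using Lemma~\ref{lem:sparse} with $a=\gamma/m'\le2\gamma/m$. Apply the lemma conditionally on all the other outputs. By the chain rule, no replacement decreases the information about $W_t$.

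The identity $\sum_h\Bes_h(J)e^{12h}=e^{J\cosh12}$, together with $\Bes_0\ge1$, gives
\[
0\le\frac{\E\Bes_h(J)}{\E\Bes_0(J)}\le e^{-12|h|}\big(\E e^{J\cosh12}-1\big)\le\frac{C_*\gamma}{m}e^{-12|h|}\qquad(h\ne0).
\]
Hence the function $w$ of \eqref{eq:w} satisfies the hypothesis of Lemma~\ref{lem:schur}, with $u_0$ as in Lemma~\ref{lem:freq}(b). Both $w$ and $\psi$ are then within $C\gamma$ of $1$. Lemma~\ref{lem:anneal} gives (ii).

For the bounded map, take $\gamma=10D$. Its margin is
\[
\gamma(1-\gamma/m')^{m'-1}\,\frac{\Bes_1(1)}{\Bes_0(1)}\,(1-\chi(\Delta)).
\]
Since $\Bes_1(1)/\Bes_0(1)>0.4$, the coefficient of $1-\chi(\Delta)$ exceeds $2D$. Blank out further frames independently to lower it to $D/0.997$. This gives (i). The control is removed by the same rotation. The frames are then a randomized function of looks whose strength is $1$ with probability $\gamma/m'$ and $0$ otherwise. These strengths satisfy $\E e^{J\cosh12}-1\le C_*\gamma/m$. So (ii) follows as before, by data processing.
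\end{proof}

\subsection{Two Exponentials Always Suffice}
\label{sec:upper}

Fix any Gaussian map with margin at least $D$, where $0<D\le1$. Let $\cG_t$ be generated by $z_0,\dots,z_{t-1}$, and let $\mu_t$ be the law of $W_t$ given $\cG_t$. Given $\cG_t$, the frame $z_t$ observes $W_t$ through the shifted descriptors $f(\cdot+A_t)$, which have the same margin.

The idea is that only $(3/\sqrt D)^r$ separated descriptors fit near an $r$-dimensional subspace. A belief spread over many more cells must use many directions, and this forces its entropy to fall.

\begin{lemma}[Information in one frame]\label{lem:frame}
Let $W$ have law $\mu$ and let $r\ge1$ be an integer. There is a set $\mathcal B\subseteq\Omega$, depending only on $\mu$, $f$ and $r$, with $|\mathcal B|\le(3/\sqrt D)^r$ and the following property. If $z$ is a frame taken at $W$, with noise independent of $(W,Y)$, then
\[
I(Y;z)\ge\frac{D^2}{448}\,\E\,\mu_Y(W)-\frac{1/r+\mu(\mathcal B)}{28},
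\]
where $\mu_Y$ is the law of $W$ given $Y$.
\end{lemma}
\begin{proof}
For a law $\nu$ on $\Omega$, let $M_\nu=\sum_x\nu(x)f(x)f(x)^\top$, and let $Q_\nu$ be the density of the frame. Let $A$ be symmetric with Frobenius norm $1$, and put $F(z)=z^\top Az-\operatorname{tr}A$. Under $Q_\nu$, the mean of $F$ is $\langle A,M_\nu\rangle$. At any position, its second moment is $(f^\top Af)^2+4|Af|_2^2+2\le7$. By Cauchy--Schwarz,
\[
\|M_\nu-M_\mu\|_F^2\le28\int\big(\sqrt{Q_\nu}-\sqrt{Q_\mu}\big)^2\le28\,\KL(Q_\nu\|Q_\mu).
\]

Let $\Pi$ project onto the orthogonal complement of the top $r$ eigenvectors of $M_\mu$; it is zero if the dimension is at most $r$. Since $\operatorname{tr}M_\mu\le1$, we have $\|\Pi M_\mu\Pi\|_F^2\le1/r$. Since $\E M_{\mu_Y}=M_\mu$,
\[
28\,I(Y;z)\ge\E\|\Pi M_{\mu_Y}\Pi\|_F^2-\frac1r=\E\sum_{x,x'}\mu_Y(x)\mu_Y(x')\langle\Pi f(x),\Pi f(x')\rangle^2-\frac1r .
\]
Let $\mathcal B=\{x:|\Pi f(x)|_2^2<D/4\}$. The terms with $x=x'\notin\mathcal B$ contribute at least $\frac{D^2}{16}(\E\mu_Y(W)-\mu(\mathcal B))$. All other terms are nonnegative. This proves the inequality.

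Distinct descriptors are at squared distance at least $2D$. So the points $(1-\Pi)f(x)$, $x\in\mathcal B$, are more than $\sqrt D$ apart in a unit ball of dimension at most $r$. Comparing volumes gives $|\mathcal B|\le(1+2/\sqrt D)^r$.
\end{proof}

Let $H_\ell$ be the entropy of $\xi_1+\dots+\xi_\ell$ modulo $n$. The noise has finite variance, so the maximum entropy bound gives $H_\ell\le\log(C_3\ell)$ for all $\ell\ge1$, with a constant $C_3\ge1$. This is where the dimension two enters. Put
\[
\kappa=\frac{D^2}{448C_3},\qquad S=\lceil e^{2/\kappa}\rceil,\qquad r=\lceil4S/\kappa\rceil .
\]

\begin{lemma}[A diffuse belief loses entropy]\label{lem:drop}
Let $T\ge S$ and $\vartheta=e^{-T}r^{-2}(3/\sqrt D)^{-r}$. If every atom of $\mu_0$ is at most $\vartheta$, then under every policy
\[
H(W_T\mid\cG_T)\le H(W_0)-T/r+\log(C_3T).
\]
\end{lemma}
\begin{proof}
For $t<T$, let $\mathcal B_t$ be the set of Lemma~\ref{lem:frame} for $\mu_t$ and the shifted descriptors. Consider the law under which the first $t$ frames are pure noise. Under it, $\mathcal B_t$ is independent of $W_t$, so $W_t\in\mathcal B_t$ has probability at most $(3/\sqrt D)^r\vartheta$. The density of the true law with respect to this one has second moment $e^{\gamma t}\le e^T$. By Cauchy--Schwarz, $\Pr(W_t\in\mathcal B_t)\le1/r$.

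Define
\[
\ent(t,\ell)=H(W_{t+\ell}\mid\cG_t),\quad d_\ell=\frac1T\sum_{t<T}\big(\ent(t,\ell)-\ent(t,0)\big),\quad \iota_\ell=\frac1T\sum_{t<T}I(W_{t+\ell};z_t\mid\cG_t).
\]
Future noise is independent of $(W_t,\cG_t)$. Hence $0\le\ent(t,\ell)-\ent(t,0)\le H_\ell$, and
\[
H(W_t\mid W_{t+\ell},\cG_t)=H_\ell-\big(\ent(t,\ell)-\ent(t,0)\big).
\]
Apply Lemma~\ref{lem:frame} given $\cG_t$, with $Y=W_{t+\ell}$. By Jensen's inequality, the mean of $\mu_Y(W_t)$ over the history and over $t<T$ is at least $e^{d_\ell-H_\ell}$. So for $\ell\ge1$,
\begin{equation}\label{eq:gain}
\iota_\ell\ge\kappa e^{d_\ell}/\ell-1/r .
\end{equation}
On the other hand, $I(W_{t+\ell};z_t\mid\cG_t)=\ent(t,\ell)-\ent(t+1,\ell-1)$. Summing over $t$ gives
\[
\iota_\ell=d_\ell-d_{\ell-1}+\frac{\ent(0,\ell-1)-\ent(T,\ell-1)}T .
\]
For $\ell\le S$, the numerator is at most $\ent(0,0)+\log(C_3T)-\ent(T,0)$.

Suppose the lemma fails. Then this numerator is less than $T/r$. With \eqref{eq:gain} and $d_\ell\ge0$, we get for $1\le\ell\le S$
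\[
d_\ell-d_{\ell-1}\ge\frac{\kappa e^{d_\ell}}\ell-\frac2r\ge\frac{\kappa e^{d_\ell}}{2\ell}.
\]
Hence $e^{-d_{\ell-1}}-e^{-d_\ell}\ge e^{-d_\ell}(d_\ell-d_{\ell-1})\ge\kappa/(2\ell)$. Since $d_0=0$, summing gives $1\ge\frac\kappa2\sum_{\ell\le S}1/\ell>1$, a contradiction.
\end{proof}

Let $\hat p_t$ be $A_t$ plus a most likely point of $\mu_t$. This is the mode of the predicted belief.

\begin{theorem}[Every Gaussian map localizes]\label{thm:upper}
Let $0<D\le1$ and $0<\eta\le\frac12$. Put $\Lambda=\eta^{-4}e^{C/D^2}$ and $R=\lceil e^\Lambda\rceil$, for a large enough constant $C$. Then for every $n$, every Gaussian map on $\Z_n^2$ with margin at least $D$, every initial law and every policy,
\[
\frac1\tau\sum_{t<\tau}\Pr\big(\operatorname{dist}(\hat p_t,p_t)\ge R\big)\le\eta\qquad\text{whenever }\tau\ge R+\Lambda\log n .
\]
\end{theorem}
\begin{proof}
We may assume $R\le n/2$, since otherwise no distance reaches $R$.

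\emph{Step 1: the belief usually has a large atom.} Choose an integer $T\ge S$ of order $(r/\eta)^2$ with $r\log(C_3T)/T\le\eta/4$. Let $\vartheta$ be as in Lemma~\ref{lem:drop}, and let $E_t$ be the event $\max_x\mu_t(x)\le\vartheta$. On $E_t$, apply that lemma conditionally on $\cG_t$. Off $E_t$, the entropy grows by at most $H_T$ in $T$ steps. Thus
\[
H(W_{t+T}\mid\cG_{t+T})-H(W_t\mid\cG_t)\le\log(C_3T)-\frac Tr\Pr(E_t).
\]
The sum of the left sides over $t<\tau$ is at least $-T\log n^2$. Since $\Lambda\ge8r/\eta$ for large $C$,
\begin{equation}\label{eq:atom}
\frac1\tau\sum_{t<\tau}\Pr(E_t)\le\frac\eta4+\frac{2r\log n}\tau\le\frac\eta2 .
\end{equation}

\emph{Step 2: most of the belief lies near that atom.} Let $e_x$ be the indicator of the square $x+[0,R)^2$, divided by $R$. It is a unit vector in $\ell^2(\Omega)$. Put $\Phi(\mu)=\|\sum_x\mu(x)e_x\|_2^2\in[0,1]$. A unit step of $x$ or of $y$ along an axis changes $\langle e_x,e_y\rangle$ by at most $1/R$. So one step of noise lowers $\Phi$ by at most $2\E|\xi_1|_1/R$.

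Now consider a frame. Condition on $\cG_t$, write $f$ for the shifted descriptors, and let $x^*$ be the mode of $\mu_t$. Put $g(x)=\langle e_x,e_{x^*}\rangle\le1$ and $\bar g=\sum_x\mu_t(x)g(x)$. The Bayes update has mean $\mu_t$. So the expected increase of $\Phi$ is the total variance of the updated vector $\sum_x\mu(x)e_x$. Projecting on $e_{x^*}$ shows that this is at least $\operatorname{Var}\E[g(W_t)\mid z_t]$.

To bound this variance, put $b=\log(2/\vartheta)/D$ and
\[
F(z)=\exp\big(b\langle z,f(x^*)\rangle-b\gamma-b^2\gamma/2\big).
\]
Then $\E F^2\le e^{b^2}$. The mean of $F$ given $W_t=x$ is $\exp(-\frac b2|f(x)-f(x^*)|_2^2)$. It equals $1$ at $x^*$ and is at most $\vartheta/2$ elsewhere. Also $g(x)-\bar g\ge-(1-g(x))$. So off $E_t$,
\[
\operatorname{Cov}\big(g(W_t),F\big)\ge\vartheta(1-\bar g)-\frac\vartheta2\sum_x\mu_t(x)(1-g(x))=\frac\vartheta2(1-\bar g).
\]
Let $\epsilon_t$ be the $\mu_t$-mass at distance at least $R$ from $x^*$. Since $g$ vanishes there, $1-\bar g\ge\epsilon_t$. By Cauchy--Schwarz, the frame raises $\Phi$ in expectation by at least $\frac14\vartheta^2e^{-b^2}\epsilon_t^2\mathbf 1_{E_t^c}$. Summing over $t$ and using $0\le\Phi\le1$,
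\[
\frac1\tau\sum_{t<\tau}\E\big[\epsilon_t^2\mathbf 1_{E_t^c}\big]\le\frac{4e^{b^2}}{\vartheta^2}\Big(\frac{2\E|\xi_1|_1}R+\frac1\tau\Big).
\]
Both $\log(1/\vartheta)$ and $b$ are at most $\eta^{-2}e^{C'/D^2}$, with $C'$ depending only on $\sigma$. So for large $C$ the right side is at most $\eta^2/4$. By Cauchy--Schwarz and \eqref{eq:atom}, $\frac1\tau\sum_{t<\tau}\E\epsilon_t\le\eta$. This is the claim.
\end{proof}

Define the \emph{worst-case radius} $R^*(D)$ as the least integer $R$ with the following property. On every Gaussian map with margin at least $D$, from a uniform start, some policy and some estimator have error at least $R$ with long-run average probability at most $\frac12$.

\begin{corollary}[What a margin guarantees]\label{cor}
For all sufficiently small $D$,
\[
\exp\big(e^{c/D}\big)\le R^*(D)\le\exp\big(e^{C/D^2}\big).
\]
Moreover, fix a goal $p_g$ on either map of Thm.~\ref{thm:lower}. From a uniform start, every policy with $|a_t|_\infty\le1$ comes within $\sqrt n$ of $p_g$ by time $2n$ with probability at most $C\sqrt D$.
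\end{corollary}
\begin{proof}
The upper bound is Thm.~\ref{thm:upper} with $\eta=\frac12$. On the maps of Thm.~\ref{thm:lower}, let $t\le T$ and let $\mathcal S$ be a set of at most $M$ cells determined by $\cH_T$. Part (ii) and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\Pr(p_t\in\mathcal S)\le M/n^2+C\sqrt D .
\end{equation}
For the ball of radius $n/10$ around any estimate, the right side is below $0.05$. Hence $R^*(D)\ge n/10$.

By Kolmogorov's maximal inequality, the accumulated noise stays within $n^{2/3}$ up to time $2n$, except with probability $Cn^{-1/3}$. If it does and the vehicle comes within $\sqrt n$ of $p_g$, then $p_0$ is within $2n^{2/3}$ of the path $(p_g-A_t)_{t\le2n}$. This neighborhood is determined by $\cH_{2n}$ and has at most $Cn^{5/3}$ cells. Apply \eqref{eq:pinsker} with $t=0$, and use $n^{-1/3}\le\sqrt D$.
\end{proof}

\section{Conclusion}

On planar Gaussian grid maps, a uniform margin gives an accuracy that does not depend on the size of the map, and every policy attains that accuracy. To this extent the results support the case made in~\cite{gao} for passive control. In the worst case, however, the accuracy is doubly exponential in the inverse margin. A polynomial guarantee needs a further hypothesis on the map, one that says how much of the evidence survives the actuation noise.

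\paragraph{Limitations.}
We have not closed the gap between $1/D$ and $1/D^2$ in the inner exponent. The results are asymptotic as $D\to0$ at fixed noise, and the constants are far from practical values. The domain is a lattice torus, whereas~\cite{gao} uses a continuous region. Thm.~\ref{thm:lower} uses the Gaussian form of the actuation noise, through Lemma~\ref{lem:ginibre}. Thm.~\ref{thm:upper} needs only finite variance of that noise. But it is a time-averaged statement about the exact Bayes filter on fresh Gaussian maps, and it does not cover stale maps, other observation laws, or finitely many particles.

\end{document}
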